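# ON WHAT CORRELATED STOCKS REVEAL ABOUT AN OPTION PRICE: SHARP RATES IN LOGNORMAL MARKETS

Claude

*Autonomous unpublished manuscript*

Bertsimas and Popescu proposed tightening the no-arbitrage bounds on a call by using information on stocks correlated with the underlying one. We determine how much joint moments can achieve in this way. The call is at the money, the log price of its stock has variance $s^2\le1$, and *all* joint moments of this stock and $m$ others are given their Black-Scholes values. When the other stocks have independent residuals of variance $s^2$, the best-possible price interval has width at least of order $s^3/m$. If their betas are at least one, the width is at least of order $s^3/\log^2(2m)$. We construct markets that attain both rates, uniformly in $s$ and $m$. The lower bounds extend to general residual covariances. If moments with negative integer exponents are given as well, we find the exact short-maturity asymptotics of both endpoints. They are governed by a lattice minimum that measures how close the betas are to fractions with a small common denominator.

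## 1. INTRODUCTION

Moments of a stock price confine the price of a call to an interval, which Bertsimas and Popescu (2002) study by semidefinite optimization. They also suggest that the interval can be narrowed indirectly, through information on correlated stocks, and they show that optimal bounds with several stocks are NP-hard to compute. Suppose that computation is free, and that joint moments of every order are known exactly. Three questions remain:

(1) By how much can $m$ further stocks narrow the interval?

(2) Does the answer depend on the signs of the correlations?

(3) Which feature of the covariance matrix makes another stock informative?

Bounds from two moments go back to Lo (1987) for one stock and to Boyle and Lin (1997) for several. Gotoh and Konno (2002) compute lower bounds from higher moments. Han et al. (2005) and Henrion et al. (2021) give semidefinite hierarchies for several stocks. Lasserre et al. (2006) prove that moment bounds converge to the model price when the moments determine the distribution. The lognormal distribution is not so determined, as shown by Stieltjes (1894) and Heyde (1963); Kleiber and Stoyanov (2013) treat the multivariate case. These results do not say how large the remaining interval is, and we know of no earlier estimate of its dependence on the other stocks.

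We take the interest rate to be zero. Let $\gamma$ be a nondegenerate lognormal distribution of the prices $X=(X_0,\dots,X_m)$ at maturity. Expectations and $L^p$ norms refer to $\gamma$ unless another measure is shown. After a change of units,

$$\log X_0\sim N(-s^2/2,\,s^2),\qquad \log X_j=\beta_j\log X_0+\varepsilon_j,\quad j=1,\dots,m,$$

where the residual vector $\varepsilon\sim N(0,\Gamma)$ is independent of $X_0$. Thus $\beta_j$ is the beta of Stock $j$ on Stock 0. For the payoff $\phi=\max(0,X_0-1)$, we consider the problem

$$\begin{aligned}\max/\min\quad&E_\nu[\phi],\\ \text{subject to}\quad&E_\nu[X^\alpha]=E[X^\alpha],\qquad \alpha\in\{0,1,2,\dots\}^{m+1},\end{aligned}\tag{1}$$

over probability measures $\nu$ on $R_+^{m+1}$. Let $W$ be the supremum minus the infimum. Every valid interval computed from joint moments alone has width at least $W$.

We also consider the *two-sided problem*, in which prices are strictly positive and the constraints hold for all $\alpha\in Z^{m+1}$. Its width $W_Z$ is at most $W$.

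Our results, in the order in which they appear, are the following. We assume $s\le1$ throughout.

1. In §2 we prove that $W\ge s^3/(120\kappa^2)$ in every such market, where $\kappa$ is a lattice minimum. For $\Gamma=s^2I$ we have $\kappa\le1+\sqrt m$.

2. In §3 we prove a much stronger lower bound when the betas are positive and bounded away from zero. It decreases only as the inverse square of $\log m$.

3. In §4 we attain both bounds. For $\Gamma=s^2I$ and $m\ge1$, this gives, up to absolute constant factors,
$$\inf_{\beta\in R^m}W\asymp\frac{s^3}{m},\qquad\qquad \inf_{\beta\in[1,\infty)^m}W\asymp\frac{s^3}{\log^2(2m)}.$$
These rates answer Questions (1) and (2).

4. In §5 we show that $\kappa$ gives the exact leading term of both endpoints of the two-sided problem at short maturities. This answers Question (3) for that problem.

The letters $c$ and $C$ denote positive constants, which are absolute except in §5.

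## 2. BOUNDS FOR ARBITRARY CORRELATIONS

Let $\Sigma$ be the covariance matrix of $Y=(\log X_0,\dots,\log X_m)$. For $z=(z_0,\bar z)\in Z\times Z^m$, define

$$\kappa=\min_{z:\ z_0\ge1}\frac{s^2\,z'\Sigma^{-1}z}{z_0}=\min_{z:\ z_0\ge1}\left[z_0+\frac{s^2}{z_0}(\bar z-z_0\beta)'\,\Gamma^{-1}(\bar z-z_0\beta)\right].\tag{2}$$

We have $\kappa\ge1$, with equality exactly when all betas are integers. If the betas have a common denominator $q$, then $\kappa\le q$, however many stocks there are.

**THEOREM 1 (LOWER BOUND FOR EVERY MARKET).** *For $s\le1$,*

$$W\ge W_Z\ge\frac{s^3}{120\,\kappa^2},\qquad\text{and}\qquad\kappa\le1+s\sqrt{\operatorname{tr}\Gamma^{-1}}.$$

**PROOF.** We perturb the density by oscillating terms, as Stieltjes did, but give the terms very unequal amplitudes. For real vectors $\alpha$ and $\xi$,

$$E[X^\alpha e^{i\xi'Y}]=E[X^\alpha]\;e^{i\alpha'\Sigma\xi}\;E[e^{i\xi'Y}].$$

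Let $z$ attain the minimum in (2), and let $e_0$ be the unit vector of Stock 0. Put $\omega^*=\pi\kappa/s^2$ and $\xi=\omega e_0-2\pi\Sigma^{-1}z$. For integer $\alpha$, the middle factor above is the same for $\xi$ as for $\omega e_0$. Hence

$$h_\omega=e^{i\omega Y_0}-r_\omega e^{i\xi'Y},\qquad r_\omega=\frac{E[e^{i\omega Y_0}]}{E[e^{i\xi'Y}]},$$

satisfies

$$E[X^\alpha h_\omega]=0\quad\text{for all }\alpha\in Z^{m+1},\qquad |r_\omega|=e^{-2\pi z_0(\omega-\omega^*)}.\tag{3}$$

We next price the first term of $h_\omega$. The payoff can be written as

$$\phi=X_0-\sqrt{X_0}\,e^{-|Y_0|/2}.\tag{4}$$

Under the measure $\sqrt{X_0}\,\gamma$, the variable $Y_0$ has density $fe^{-y^2/(2s^2)}$, where

$$f=\frac{e^{-s^2/8}}{s\sqrt{2\pi}}.$$

The Fourier transform of $e^{-|y|/2}$ is $1/(u^2+1/4)$. Therefore, with $G\sim N(0,s^{-2})$,

$$E[\phi\,e^{i\omega Y_0}]=E[X_0^{1+i\omega}]-f\,E\!\left[\frac1{(\omega-G)^2+1/4}\right].\tag{5}$$

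The first term on the right has modulus $e^{-\omega^2s^2/2}$.

Take $\omega=2\omega^*\ge2\pi/s^2$. Both this modulus and $|r_\omega|$ are then at most $e^{-\pi\omega}$. By (3), the densities $1\pm\frac12\operatorname{Re}h_\omega$ with respect to $\gamma$ are feasible. Jensen's inequality and $E[\phi]\le1$ give

$$W_Z\ge\frac f{\omega^2+s^{-2}+1/4}-2e^{-\pi\omega}\ge\frac{0.34}{s\omega^2}\ge\frac{s^3}{120\kappa^2}.$$

To bound $\kappa$, put $A=s\sqrt{\operatorname{tr}\Gamma^{-1}}$ and $z_0=\lceil A/2\rceil$. Round the numbers $z_0\beta_j$ to adjacent integers, independently and without bias. The bracket in (2) then has expectation at most $z_0+A^2/(4z_0)\le1+A$. □

## 3. BOUNDS FOR POSITIVELY CORRELATED STOCKS

Theorem 1 allows the width to fall in proportion to $1/m$. The next theorem rules this out when the betas are positive and bounded away from zero. It requires no factor structure in the residuals.

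**THEOREM 2 (LOWER BOUND FOR POSITIVE BETAS).** *Let $s,b,\rho\in(0,1]$ and $m\ge1$. If $\beta_j\ge b$ for all $j$ and $\Gamma\succeq\rho^2s^2I$, then*

$$W\ge\frac{c\,b^2s^3}{\log^2(2m/\rho)}.$$

The proof approximates the regression curve $X_j=X_0^{\beta_j}$ by a polynomial curve. Along this curve every monomial becomes a polynomial in one variable. Positivity of the betas keeps its lowest and highest exponents within a factor of two. We can therefore cancel the moments one dyadic range of exponents at a time.

**PROOF.** *The Curve.* Let $J=[1/2,\,2\cdot10^4]$. The functions $(\lambda^u-1)/(\lambda-1)$, $u\in[0,1]$, are analytic and uniformly bounded on the disk with center $2\cdot10^4$ and radius $2\cdot10^4-1/4$. Their Taylor series thus converge geometrically on $J$, uniformly in $u$. Multiply a Taylor polynomial by $\lambda-1$ and add 1. This gives polynomials $p_u$, positive on $J$ and of degree at most $d$, such that

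$$|\log p_u(\lambda)-u\log\lambda|\le\frac\rho m|\log\lambda|\quad\text{on }J,\qquad 1\le d\le C\log(2m/\rho).\tag{6}$$

Put $q=\lceil d/b\rceil$. Write $q\beta_j=a_j+u_j$, with $a_j\ge d$ an integer and $u_j\in[0,1)$. Define

$$g_0(\lambda)=\lambda^q,\qquad g_j(\lambda)=\lambda^{a_j}p_{u_j}(\lambda).$$

For $\alpha\ge0$, all exponents of the polynomial $g(\lambda)^\alpha$ lie in $[n(\alpha),2n(\alpha)]$, where $n(\alpha)=q\alpha_0+\sum_{j\ge1}a_j\alpha_j$.

*Cancelling the Moments.* Put $N=\lceil600q^2/s^2\rceil$ and

$$\tau=\sum_{j=-N}^N(-1)^jw_j\,\delta_{\lambda_j},\qquad\lambda_j=1+\frac j{2N},\qquad w_j=\binom{2N}{N+j}\Big/\binom{2N}N\le e^{-j^2/(2N)}.$$

This is a finite difference of order $2N$, so it annihilates all polynomials of degree less than $2N$.

For $i\ge1$ put $N_i=2^{i-1}N$. Take the $M=3N_i$ nodes $x_l=10^4(1+l/M)$, $0\le l<M$, and their Lagrange basis polynomials $L_l$. Define

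$$\tau_i=\sum_lL_l(1)\,x_l^{-N_i}\,\delta_{x_l}.$$

Then $\delta_1-\tau_i$ annihilates every polynomial with exponents in $[N_i,4N_i)$. Since

$$\sum_l|L_l(1)|\le\sum_l\frac{(2M)^{M-1}}{l!\,(M-1-l)!}\le(4e)^M,$$

the total variation of $\tau_i$ is at most $((4e)^3/10^4)^{N_i}\le e^{-2N_i}$.

We identify these measures with their images under $g$, and write $*$ for convolution under coordinatewise multiplication. Moments multiply under $*$.

Introduce the standard normal coordinates $Z_0=(Y_0+s^2/2)/s$ and $\bar Z=\Gamma^{-1/2}\varepsilon$. Let $t=q/(2N)\le s^2/1200$, and let $\gamma_A$ be the restriction of $\gamma$ to

$$A=\{0\le Y_0\le t/10,\ \ |\bar Z|\le2\sqrt m\}.$$

On $A$ we have $0\le Z_0\le1$. Together with Markov's inequality for $|\bar Z|^2$, this gives $\gamma(A)\ge t/(60s)$.

For a finite set $S$ of positive integers, let $\mu_S$ be the convolution of $\gamma_A$, $\tau$, and all $\tau_i$ with $i\in S$. Then

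$$\sum_{S\subseteq\{1,\dots,k\}}(-1)^{|S|}\mu_S=\gamma_A*\tau*(\delta_1-\tau_1)*\cdots*(\delta_1-\tau_k).\tag{7}$$

The moment of order $\alpha$ of (7) vanishes whenever $n(\alpha)<2N_k$. Indeed, the factor $\tau$ cancels it if $n(\alpha)<N$, and the factor $\delta_1-\tau_i$ cancels it if $N_i\le n(\alpha)<2N_i$.

*Bounding the Density.* Multiplication by $g(\lambda)$ translates $Z_0$ by $(q/s)\log\lambda$. By (6), it translates $\bar Z$ by a vector of length at most $|\log\lambda|/(s\sqrt m)$.

Fix $\lambda_j$ and one node of each $\tau_i$, $i\in S$. Let $v$ be the total translation, and put $x=(q/s)(|j|/N+10|S|)$. For a point $a$ of $A$ in standard coordinates, $a'v\le3x$ and $|v|^2\le2x^2$. The translate of $\gamma_A$ therefore has density at most

$$\sup_{a\in A}e^{a'v+|v|^2/2}\le e^{3x+x^2}\le e^{3+2x^2}$$

with respect to $\gamma$. Because $|S|^2\le\sum_{i\in S}(2i-1)\le\frac32\sum_{i\in S}2^{i-1}$, we have

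$$2x^2\le\frac{j^2}{150N}+\frac23N|S|^2\le\frac{j^2}{2N}+\sum_{i\in S}N_i.$$

Consecutive values of $q\log\lambda_j$ differ by at least $2t/3$. Thus, with the other nodes fixed, different values of $j$ give disjoint translates of $A$. The bounds on $w_j$ and on the total variation of $\tau_i$ now yield

$$\left|\frac{d\mu_S}{d\gamma}\right|\le e^3\prod_{i\in S}e^{-N_i}.$$

These bounds sum to at most $2e^{3-N}$ over nonempty $S$. The densities of (7) hence converge uniformly to a function $H$ with

$$|H|\le21,\qquad\left|H-\frac{d\mu_\emptyset}{d\gamma}\right|\le2e^{3-N},\qquad E[X^\alpha H]=0\quad\text{for all }\alpha\ge0.$$

So the densities $1\pm H/21$ are feasible in (1).

*Pricing the Call.* Fix $y\in[0,t/10]$ and let $P(j)=e^y\lambda_j^q-1$. This polynomial in $j$ is nonnegative for $j\ge0$ and negative for $-N\le j\le-1$. Extracting the coefficient of $x^N$ in $(1+x)^{2N}(-x)^i/(1+x)^{i+1}$ shows that

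$$\sum_{j\ge0}(-1)^jw_j\binom ji=(-1)^ic_i,\qquad c_i=\binom{2N-i-1}{N-1}\Big/\binom{2N}N,\qquad 0\le i\le q.$$

Here $c_0=1/2$, $c_1\ge1/4$, and $0\le c_i\le1/2$. The forward differences of $P$ satisfy $P(0)\le t/8$ and $\Delta P(0)\ge t$. By the mean value theorem, $|\Delta^iP(0)|\le e^y(te^t)^i\le(2t)^i$ for $i\ge2$. Newton's formula gives

$$\int\max(0,e^y\lambda^q-1)\,d\tau(\lambda)=\sum_{i=0}^q(-1)^ic_i\,\Delta^iP(0)\le\frac t{16}-\frac t4+\frac{2t^2}{1-2t}\le-\frac t8.$$

Integrating over $A$, and using $N\ge600$ and $t\ge1/(2N)$, we obtain

$$|E[\phi H]|\ge\frac{t^2}{480s}-2e^{3-N}\ge\frac{t^2}{960s}.$$

Since $t\ge cs^2/q$ and $q\le Cb^{-1}\log(2m/\rho)$, the theorem follows. □

## 4. MARKETS THAT ATTAIN THE BOUNDS

In this section we show that neither lower bound can be improved in its dependence on $s$ and $m$. We use the other stocks to replicate fractional powers of $X_0$, and then use the fractional moments to price the call.

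### 4.1. Bounds Given Fractional Moments

The following proposition concerns Stock 0 alone. Its proof is in the Appendix.

**PROPOSITION 1.** *Let $\nu$ be a distribution of $X_0\ge0$ with mean 1.*

(a) *If $\Omega\ge1$ and $|E_\nu[X_0^{1/2+i\omega}]-E[X_0^{1/2+i\omega}]|\le\eta$ for all $|\omega|\le\Omega$, then*

$$-\frac{\pi^2f}{3\Omega^2}-3\Omega\eta\ \le\ E_\nu[\phi]-E[\phi]\ \le\ \frac{\pi^2f}{6\Omega^2}+3\Omega\eta.$$

(b) *Let $q\ge1$ and $R\ge2$ be integers with $Rs^2\le10^{-4}q$. If*

$$\left|\frac{E_\nu[X_0^\theta]}{E[X_0^\theta]}-1\right|\le e^{-9qR}\qquad\text{for all }\theta\ge R\text{ with }q\theta\in Z,$$

*then $|E_\nu[\phi]-E[\phi]|\le C/(sR^2)$.*

### 4.2. Replicating Fractional Powers

Let $\Gamma=s^2I$, let $q$ be odd, and suppose that all $q\beta_j$ are integers. On $\{X_0>0\}$ put

$$V_j=e^{-s^2/2}X_jX_0^{-\beta_j}.$$

Under $\gamma$ these variables have mean 1, and are independent of each other and of $X_0$. For a polynomial $P(V)$, let $P^{(z)}$ be the result of replacing each $V_j$ by $e^{2\pi iz\beta_j}V_j$.

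**PROPOSITION 2.** *Let $P$ be a real polynomial with*

$$\|P-1\|_4+\sum_{z=1}^{q-1}\|P^{(z)}\|_4\le\delta\le1.$$

*Put $\beta^+=\max(0,\beta_1,\dots,\beta_m)$. If $\nu$ is feasible in* (1), *$q\theta\in Z$, and $\theta\ge2+4\beta^+\deg P$, then*

$$\left|\frac{E_\nu[X_0^\theta]}{E[X_0^\theta]}-1\right|\le100q^2\delta.$$

**PROOF.** All integrals are over $\{X_0>0\}$. Write $M(\theta)=E[X_0^\theta]=e^{\theta(\theta-1)s^2/2}$. Say that a polynomial has *class* $a\in Z/qZ$ if each of its monomials $V^\alpha$ satisfies $q\beta'\alpha\equiv a$. The polynomial

$$P_a=\sum_{z=0}^{q-1}e^{-2\pi iza/q}P^{(z)}$$

is real, has class $a$, and satisfies $\|P_a-1\|_4\le\delta$.

Let $Q$ have class $a$ and degree at most $4\deg P$. If $u\ge\theta-1$ and $qu\equiv a$, then $X_0^uQ$ is a polynomial in $X$ divisible by $X_0$. Hence

$$E_\nu[X_0^uQ]=M(u)\,E[Q].\tag{8}$$

If $Q\ge0$, choose such a $u$ with $u\le\theta<u+1$. Hölder's inequality between $u$ and $u+1$ gives $E_\nu[X_0^\theta Q]\le e^{s^2/8}M(\theta)E[Q]$. Apply this to $Q=1$ and to $Q=D^2$. By the Cauchy-Schwarz inequality, every real polynomial $D$ of a single class and of degree at most $2\deg P$ satisfies

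$$E_\nu[X_0^\theta|D|]\le2M(\theta)\|D\|_2.$$

This applies to $P_0-1$ and to the $q^2$ polynomials $P_aP_b-P_{a+b}$, whose $L^2$ norms are at most $\delta$ and $4\delta$, respectively. Let $\eta$ be the pointwise maximum of their absolute values. Then

$$E_\nu[X_0^\theta\eta]\le10q^2\delta M(\theta).\tag{9}$$

We claim that $|P_a-1|\le9\eta$ at every point. The number $K=\max_a|P_a|$ satisfies $K^2\le K+\eta$, so $K\le1+\eta$. This proves the claim where $\eta\ge1/4$. Where $\eta<1/4$, the inequality $P_aP_{-a}\ge1-2\eta$ gives $|P_a|\ge1-3\eta>\eta$ for all $a$. Also $P_{2a}\ge P_a^2-\eta\ge-\eta$, so $P_{2a}>0$. Since $q$ is odd, every class has the form $2a$. Thus $1-3\eta\le P_a\le1+\eta$, as claimed.

Finally, take $a\equiv q\theta$. By (9), $E_\nu[X_0^\theta]$ is within $90q^2\delta M(\theta)$ of $E_\nu[X_0^\theta P_a]$. By (8), the latter is within $\delta M(\theta)$ of $M(\theta)$. □

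### 4.3. Examples

**THEOREM 3 (OPTIMALITY OF THE RATES).** *For every $m\ge1$ there are two vectors of betas with the following properties, for all $s\le1$ and $\Gamma=s^2I$.*

(a) *The first lies in $[-1,0]^m$ and gives $W\le Cs^3/m$.*

(b) *The second lies in $[1,2]^m$ and gives $W\le Cs^3/\log^2(2m)$.*

**PROOF.** Every market has $W\le Cs^3$. For small $s$ this is Proposition 1(b) with $q=1$ and $R=\lfloor10^{-4}/s^2\rfloor$; otherwise it follows from $W\le1$. We may therefore assume that $m$ exceeds any given absolute constant.

We use the Gaussian inequality of Maurey and Pisier (see Pisier 1986). It states that $\|F-E[F]\|_p\le\frac\pi2\sqrt p\,\||\nabla F|\|_p$ for $p\ge2$ and a smooth real function $F$ of a standard normal vector. Let $B$ be an average of $g$ of the $V_j$. Applying the inequality to real and imaginary parts, with $\|V_j\|_p\le e^{ps^2/2}$, gives

$$\|B^{(z)}-E[B^{(z)}]\|_p\le\pi s\sqrt{p/g}\;e^{ps^2/2}.\tag{10}$$

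In both parts, $P$ is a threshold polynomial of the kind used to amplify a success probability.

(a) Put $n=\lceil s^{-2}\rceil$. By (10), there is an absolute constant $g$ for which $\|B-1\|_{4n}\le10^{-3}$. Let $q$ be the largest odd integer with $gq^2\le m$. Form $q^2$ disjoint blocks of $g$ stocks, with averages $B_l$. Give all stocks in a block the same beta, using each of $0,-1/q,\dots,-(q-1)/q$ for $q$ blocks. Give the remaining stocks beta 0.

Put $K=nq^2$ and

$$\Psi(x)=\prod_{l=1}^{q^2}\left(\frac{1+B_l}2+x\,\frac{1-B_l}2\right)^n.$$

Note that $\Psi(1)=1$. Let $P$ be the sum of the coefficients of $x^i$ over $i\le K/20$. By independence, $F=\prod_l(1+10|B_l-1|)^n$ satisfies $\|F\|_4\le e^{K/100}$.

On $|x|=2$ we have $|\Psi(x)|\le F$. Cauchy's estimates give $|1-P|\le2\cdot2^{-K/20}F$.

Now let $1\le z<q$, and write $B_l^{(z)}=\zeta_lB_l$. On $|x|=1/10$, the $l$th bracket of $\Psi^{(z)}$ has modulus at most

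$$\left(\frac{|1+\zeta_l|}2+\frac1{10}\right)(1+10|B_l-1|).$$

The $\zeta_l$ have average zero, so $|1+\zeta_l|^2/4$ has average $1/2$. The first factors therefore have geometric mean at most $2^{-1/2}+1/10<0.81$. Cauchy's estimates give $|P^{(z)}|\le2\cdot10^{K/20}(0.81)^KF$.

For large $q$, Proposition 2 thus applies with $\delta=2qe^{-K/50}$ and all $\theta\ge2$ with $q\theta\in Z$. Take $R=\lfloor nq/(2\cdot10^4)\rfloor$. Then $Rs^2\le10^{-4}q$, and for large $q$ we have $R\ge2$ and $100q^2\delta\le e^{-9qR}$. Proposition 1(b) gives $W\le Cs^3/q^2\le Cs^3/m$.

(b) Let $q$ be the largest odd integer not exceeding $10^{-3}\log m$. Give each of the betas $1,1+1/q,\dots,2-1/q$ to $\lfloor m/q\rfloor$ stocks, and let $B$ be the average of $V_j$ over all these stocks. Give the remaining stocks beta 1. Then $E[B]=1$, and $E[B^{(z)}]=0$ for $1\le z<q$. Put

$$R=\lfloor10^{-4}q/s^2\rfloor,\qquad k=\lfloor R/20\rfloor,\qquad P=\sum_{i=0}^k\binom{2k}i(1-B)^iB^{2k-i}.$$

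For large $m$ we have $k\ge R/25$ and $2+4\beta^+\deg P\le2+16k\le R$.

Let $D_z=|B^{(z)}-E[B^{(z)}]|$. The quantity $4^kD_z^k(1+D_z)^k$ bounds $|1-P|$ when $z=0$, and bounds $|P^{(z)}|$ otherwise. Since $8ks^2\le10^{-3}\log m$, inequality (10) gives $\|D_z\|_{8k}\le m^{-1/3}/8$ for large $m$. By Hölder's inequality, Proposition 2 applies with

$$\delta=qm^{-k/3}\le qe^{-13qR}.$$

Again $100q^2\delta\le e^{-9qR}$, and Proposition 1(b) gives $W\le Cs^3/q^2$. □

## 5. EXACT ASYMPTOTICS FOR THE TWO-SIDED PROBLEM

We now fix the volatilities and correlations and let the maturity tend to zero. Thus $\Sigma=s^2\Sigma_1$ with $\Sigma_1$ fixed, and $\kappa$ does not depend on $s$. Let $q^+$ and $q^-$ be the supremum and infimum of the call price in the two-sided problem.

**THEOREM 4 (OPTIMAL BOUNDS AT SHORT MATURITIES).** *For fixed $m$ and fixed positive definite $\Sigma_1$, as $s\to0$,*

$$q^+-E[\phi]\sim\frac{s^3}{6\sqrt{2\pi}\,\kappa^2},\qquad E[\phi]-q^-\sim\frac{s^3}{3\sqrt{2\pi}\,\kappa^2}.$$

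A higher correlation need not give a narrower interval. Take $m=1$ and $\Gamma=s^2/4$. For $\beta=1/2$, the correlation of the log prices is $0.71$ and $\kappa=2$, so the second stock divides the asymptotic width by four. For $\beta=2$, the correlation is $0.97$ and $\kappa=1$, so the second stock leaves it unchanged.

**PROOF.** Fix $\delta\in(0,1)$. Constants may now depend on $\delta$ and $\Sigma_1$.

*Feasible Measures.* Put $\omega=(1+\delta)\omega^*$, fix $n$, and consider

$$H_\pm=1+2\sum_{l=1}^n(1-l/n)(\pm1)^l\operatorname{Re}h_{l\omega}.$$

The Fejér kernel is nonnegative, so (3) gives $H_\pm\ge-\eta$ with $\eta=2ne^{-2\pi\delta\omega^*}$. The densities $(H_\pm+\eta)/(1+\eta)$ are therefore feasible.

In (5), the frequency has order $s^{-2}$, while $G$ is normal with standard deviation $s^{-1}$. Hence $E[\phi e^{il\omega Y_0}]\sim-f/(l\omega)^2$, and the two densities change the price by

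$$-\frac{2f}{\omega^2}\left(\sum_{l=1}^n(1-l/n)\frac{(\pm1)^l}{l^2}+o(1)\right).$$

As $n\to\infty$, the sums tend to $\pi^2/6$ and $-\pi^2/12$. Letting $\delta\to0$ shows that both distances are asymptotically at least as large as stated.

*Matching Bounds.* By Proposition 1(a), it suffices to prove that every feasible $\nu$ satisfies

$$|E_\nu[X_0^{1/2+i\omega}]-E[X_0^{1/2+i\omega}]|\le Ce^{-c/s^2}\qquad\text{for }|\omega|\le(1-\delta)\omega^*.\tag{11}$$

We use Poisson summation, as is done in cardinal interpolation by Gaussians (see Riemenschneider and Sivakumar 1999).

Put $t=\Sigma^{-1}(Y-E[Y])$ and $F(t)=e^{-t'\Sigma t/2}$. Then $X^\alpha/E[X^\alpha]=F(t-\alpha)/F(t)$. In the variable $t$, the signed measure $\mu=(\nu-\gamma)/F$ satisfies

$$\int F(t-\alpha)\,d\mu=0,\qquad\int F(t-\alpha)\,d|\mu|\le2,\qquad\alpha\in Z^{m+1}.\tag{12}$$

For small $s$, it follows that $|\mu|$ gives mass at most 4 to every unit lattice cube. With $a=e_0/2$ and $\xi_0=\omega\Sigma e_0$, the left side of (11) is at most $|\int F(t-a)e^{i\xi_0't}\,d\mu|$.

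Let $Q(\xi)=\xi'\Sigma_1^{-1}\xi$, and consider the open Voronoi cell

$$\mathcal V=\{\xi:\ Q(\xi+2\pi z)>Q(\xi)\text{ for all }z\in Z^{m+1}\setminus\{0\}\}.$$

We have $Q(\xi_0+2\pi z)-Q(\xi_0)=4\pi\omega s^2z_0+4\pi^2Q(z)$, and $Q(z)\ge\kappa|z_0|$ by (2). Thus $\xi_0$ ranges over a fixed compact segment in $\mathcal V$. Choose a smooth function $\chi$, compactly supported in $\mathcal V$ and equal to 1 near this segment. On its support, $Q(\xi+2\pi z)-Q(\xi)\ge c|z|^2$.

Let $p$ be the $N(0,\Sigma)$ density, whose Fourier transform is $F$. Poisson summation gives

$$\sum_\alpha e^{i\xi'\alpha}F(t-\alpha)=(2\pi)^{m+1}\sum_zp(\xi+2\pi z)\,e^{i(\xi+2\pi z)'t}.$$

Put $u(\xi)=p(\xi-\xi_0)e^{-i(\xi-\xi_0)'a}$. Multiply by $(2\pi)^{-m-1}\chi u/p$ and integrate in $\xi$. We obtain absolutely summable coefficients $c_\alpha$ with

$$\sum_\alpha c_\alpha F(t-\alpha)=\sum_ze^{2\pi iz't}\int\chi(\xi)\frac{p(\xi+2\pi z)}{p(\xi)}\,u(\xi)\,e^{i\xi't}\,d\xi.$$

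The term $z=0$, with $\chi$ replaced by 1, equals $F(t-a)e^{i\xi_0't}$. The function $(1-\chi)u$ and its derivatives up to order $m+2$ have $L^1$ norm at most $Ce^{-c/s^2}$. For $z\ne0$, the corresponding norms of the function multiplying $e^{i\xi't}$ are at most $Ce^{-c|z|^2/s^2}$. In both cases the exponential absorbs the powers of $s^{-1}$ and $|z|$ produced by differentiation. Integration by parts now yields

$$\left|F(t-a)e^{i\xi_0't}-\sum_\alpha c_\alpha F(t-\alpha)\right|\le Ce^{-c/s^2}(1+|t|)^{-m-2}.$$

Integrating against $\mu$, and using (12) and the bound on unit cubes, proves (11). □

## 6. CONCLUDING REMARKS

In a nondegenerate lognormal market with $s\le1$, joint moments never determine the price of an at-the-money call. Suppose that $\Gamma=s^2I$ and that we want a width of $s^3/K$, for large $K$. Order $K$ further stocks are necessary, and this many suffice with suitably chosen nonpositive betas. With betas of at least one, the number required is exponential in $\sqrt K$.

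This difference is due to the absence of negative exponents in (1). Adding integers to the betas only permutes the constraints of the two-sided problem. Adding 2 to the betas of Theorem 3(a) therefore gives a single market in which $W_Z\le Cs^3/m$, while $W\ge cs^3/\log^2(2m)$.

We have not determined the exact leading constant in Problem (1). Nor have we treated markets in which option quotes are given in addition to the moments.

## APPENDIX

**PROOF OF PROPOSITION 1.** (a) We use the extremal functions of Graham and Vaaler (1981). For each $\lambda>0$, the function $e^{-\lambda|x|}$ has an integrable continuous majorant and minorant whose Fourier transforms vanish outside $[-2\pi,2\pi]$. Their integrals are $\coth(\lambda/2)$ and $1/\sinh(\lambda/2)$, respectively.

Take $\lambda=\pi/\Omega$ and rescale. We obtain $\psi_-(y)\le e^{-|y|/2}\le\psi_+(y)$, with spectrum in $[-\Omega,\Omega]$ and

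$$\int(\psi_+-e^{-|y|/2})\,dy\le\frac{\pi^2}{3\Omega^2},\qquad\int(e^{-|y|/2}-\psi_-)\,dy\le\frac{\pi^2}{6\Omega^2}.$$

By Fourier inversion, the expectations of $\sqrt{X_0}\,\psi_\pm(Y_0)$ under $\nu$ and $\gamma$ differ by at most $(\Omega/\pi)\eta\int|\psi_\pm|\le3\Omega\eta$. Under $\sqrt{X_0}\,\gamma$, the density of $Y_0$ is at most $f$. The claim follows from (4).

(b) Put $U=X_0^{1/q}$, $a=qR$, and $n=2a$. Let $\theta$ be 0, 1, or $1/2+i\omega$ with $|\omega|\le R$. Put $v=q\theta-a$ and

$$T_\theta=U^a\sum_{j<n}\binom vj(U-1)^j,\qquad D_\theta=X_0^\theta-T_\theta.$$

Since $|v|\le2a$, we have $|\binom vj|\le16^a$ for $j\le n$. Thus $T_\theta$ is a combination of powers of $X_0$ with exponents in $[R,3R]\cap q^{-1}Z$, and its coefficients have absolute sum at most $64^a$. Consequently,

$$|E_\nu[T_\theta]-E[T_\theta]|\le\epsilon:=e^{-9a}\,64^a\,e^{5R^2s^2}.$$

For $U>0$, Taylor's formula gives

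$$D_\theta=n\binom vnU^a(U-1)^n\int_0^1(1-x)^{n-1}\bigl(1+x(U-1)\bigr)^{v-n}\,dx.$$

For $\theta=0,1$, the number $v$ is a negative integer. As $n$ is even, $\binom vn\ge1$ and $D_\theta\ge0$. For $\operatorname{Re}\theta=1/2$, the inequality $\sqrt w\le(1+w)/2$, applied inside the integral, gives

$$|D_\theta|\le16^a(D_0+D_1)/2.$$

These inequalities also hold at $U=0$. The measures $\nu$ and $\gamma$ have equal mass and mean, so $E_\nu[D_0+D_1]\le E[D_0+D_1]+2\epsilon$.

The same formula, with $|\log U|\le e^{32|\log U|}/32$, shows that

$$D_0+D_1\le2\cdot16^a\,|\log U|^n\,e^{3a|\log U|}\le2\cdot64^{-a}\,e^{67R|Y_0|}.$$

We have $E[e^{67R|Y_0|}]\le2e^{2300R^2s^2}$ and $R^2s^2\le10^{-4}a$. Therefore, for $\theta=1/2+i\omega$,

$$|E_\nu[X_0^\theta]-E[X_0^\theta]|\le\epsilon+16^a\bigl(\epsilon+E[D_0+D_1]\bigr)\le6e^{-a}.$$

Part (a) with $\Omega=R$ bounds the price difference by $C/(sR^2)+18Re^{-R}$, which is at most a constant multiple of $1/(sR^2)$. □
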